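\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amssymb,amsfonts,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\example}{\medskip\noindent{\bf Example.} \ }
\newcommand{\remark}{\medskip\noindent{\bf Remark.} \ }

\title{Sub-Gaussian estimation of degenerate $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joly and Lugosi showed that the mean of a kernel that has variance $\sigma^2$ and is degenerate of order $q-1$ can be estimated from $n$ observations, at confidence $1-e^{-t}$, with an error of order $\sigma(t/n)^{q/2}$. The power $t^{q/2}$ is that of the Gaussian chaos to which the $U$-statistic converges. We show that this benchmark can be beaten. Under the same assumptions we construct an estimator with an error of order
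$\sigma\sqrt{t}\,n^{-q/2}+\omega\,(t/n)^{q/2}$,
where $\omega^2$ is the largest part of the variance that an event of probability $t/n$ can carry. For every fixed kernel with $q\ge2$ this is $o((t/n)^{q/2})$ as $t\to\infty$ and $t/n\to0$. If a moment of order $p>2$ exists, the error is sub-Gaussian for $t$ up to a power of $n$. The estimator needs no knowledge of $q$, $\sigma$ or $\omega$, and it tolerates $t$ adversarial outliers. We prove that both terms are minimax optimal for all orders, and we determine the minimax rate under a $p$-th moment condition, $2\le p\le\infty$, for $q=2,3$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Ranking risks, clustering risks and kernel discrepancies are all expectations of a function of several independent observations. We study how accurately such an expectation can be estimated at a high level of confidence. Let $X_1,\ldots,X_n$ be independent, with common law $P$ on a measurable space $\X$. Let $h:\X^m\to\R$, $m\ge2$, be a symmetric measurable kernel, and put
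\[
m_h=\E h(X_1,\ldots,X_m)~,\qquad \sigma^2=\mathrm{Var}\,\big(h(X_1,\ldots,X_m)\big)<\infty~.
\]
The standard estimator of $m_h$ is the $U$-statistic of \cite{Ho48},
\[
U_n(h)=\binom nm^{-1}\sum_{i_1<\cdots<i_m}h(X_{i_1},\ldots,X_{i_m})~.
\]
For $1\le q\le m$, we call $h$ \emph{$P$-degenerate of order $q-1$} if
\[
\E\big[h(X_1,\ldots,X_m)\,\big|\,X_1,\ldots,X_{q-1}\big]=m_h\quad\text{almost surely.}
\]
We do not ask that $q$ be maximal, so every kernel qualifies with $q=1$. Under this condition the standard deviation of $U_n(h)$ is at most of order $\sigma n^{-q/2}$.

Throughout, the confidence level is written as $1-e^{-t}$ with $t$ a positive integer (for confidence $1-\delta$, take $t=\lceil\log(1/\delta)\rceil$), and
\[
\tau=t/n~.
\]
An estimator with Gaussian tails on the scale $\sigma n^{-q/2}$ would have an error of order $\sigma\sqrt t\,n^{-q/2}$. The known bounds have $t^{q/2}$ in place of $\sqrt t$. For bounded kernels and $q=m$, \cite{ArGi93} bound $|U_n(h)-m_h|$ by a multiple of $\|h\|_\infty\tau^{m/2}$. \citet[Theorem 1]{JoLu16} removed the boundedness assumption by changing the estimator. For $t\le n/(64m)$, their median $\overline U(h)$ of decoupled $U$-statistics satisfies, with probability at least $1-2e^{-t}$,
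\begin{equation}
\label{eq:JL}
|\overline U(h)-m_h|\le K_m\,\sigma\left(\frac tn\right)^{q/2}~,
\end{equation}
where $K_m$ depends only on $m$. Later work on robust $U$-estimation treats randomized blocks \citep{LaClBe19}, matrix-valued kernels \citep{MiWe20}, outliers \citep{LaStCl21} and incomplete $U$-statistics \citep{HiLe26}. As far as we know, the power of $t$ in \eqref{eq:JL} has not been improved.

There is a good reason to expect that it cannot be. The variable $n^{q/2}(U_n(h)-m_h)$ converges in law to a Gaussian chaos of order $q$ (see \citealp{PeGi99}), and the quantiles of a nonzero chaos grow like $t^{q/2}$ \citep{La06}. Accordingly, the refined inequalities of \cite{GiLaZi00} and \cite{Ad06} all contain a term $\tau^{q/2}$, multiplied by an operator-type norm of the kernel. Even for bounded kernels, then, the $U$-statistic does no better than $\tau^{q/2}$.

We show that this is a limitation of the $U$-statistic and not of the estimation problem. Under the assumptions of \eqref{eq:JL}, Theorem \ref{thm:main} gives an estimator $\widehat U_t(h)$ such that, with probability at least $1-e^{-t}$,
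\begin{equation}
\label{eq:intro}
|\widehat U_t(h)-m_h|\le C_m\left(\sigma\frac{\sqrt t}{n^{q/2}}+\omega\left(\frac tn\right)^{q/2}\right)~.
\end{equation}
Here $\omega^2$ is the contribution to the variance of the largest values of $|h-m_h|$, up to total probability $\tau$. We always have $\omega\le\sigma$, so \eqref{eq:intro} contains \eqref{eq:JL} up to the constant. Moreover, finite variance alone implies that $\omega\to0$ as $\tau\to0$. Hence, for \emph{every} fixed $h$ and $P$ with $q\ge2$, the bound \eqref{eq:intro} is $o(\tau^{q/2})$ as $t\to\infty$ and $\tau\to0$. It is then of smaller order than \eqref{eq:JL} and than the quantiles of the limiting chaos. A moment of order $p>2$ makes the gain polynomial (Corollary \ref{cor:p}). For a bounded kernel with $q=2$, for instance, the rate $t/n$ becomes $\sqrt t/n+(t/n)^{3/2}$. Theorem \ref{thm:lower} shows that this rate, and both terms of \eqref{eq:intro} for all $m$ and $q$, are minimax optimal.

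The following informal example indicates where the gain comes from.

\example
Let $h(x,y)=xy$ and let the observations be random signs. Split them into two halves with means $\overline X$ and $\overline Y$, and average $h$ over the pairs that have one point in each half. The result is $\overline X\,\overline Y$. With probability about $e^{-t}$ both factors are of order $\sqrt{t/n}$, and the error is of order $t/n$. This event can be recognized from the matrix of kernel values. The row averages have a spread of about $|\overline Y|$, which is $\sqrt t$ times its typical value. On the same event, a proportion $e^{-O(t)}$ of the subsamples still have row and column averages with the typical spread, and on these subsamples the error is small. So one should look for the subsamples on which the kernel appears most degenerate.
\medskip

Our estimator does this. It gives each subsample a score, whose main part is a jackknife-type standard error, and keeps the subsamples with the lowest scores. Several ingredients have precedents. \cite{KiRa24} showed that studentizing a decoupled degenerate $U$-statistic of order two produces a Gaussian limit, and \cite{GeSaSh25} study self-normalized moderate deviations of degenerate $U$-statistics. These results concern a ratio with a random denominator and leave the error of the statistic itself unchanged. Selecting the half-sample of least spread goes back to \cite{Ro84}, and selection based on empirical Bernstein bounds to \cite{MaPo09}. We use truncation at the scale familiar from trimmed means \citep{LuMe21}. The existence of good subsamples is proved by a sequential coupling in the manner of \cite{Ma96}; the statement is a relative of reverse hypercontractivity \citep{MoOlSe13}.

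The estimator is defined in Section \ref{sec:mainres}. Section \ref{sec:variance} contains the main theorem and its proof, Section \ref{sec:momentp} deals with higher moments, and Section \ref{sec:lower} states the lower bounds. Section \ref{sec:clust} records a consequence for clustering. Standard inequalities and two deferred proofs are in the Appendix.

\section{Sub-Gaussian $U$-estimation}
\label{sec:mainres}

We first define the norm that measures the tail of a function. For a measure $\lambda$ of total mass $|\lambda|\le1$, let
\[
\|f\|_{(\tau),\lambda}=\sup\left\{\|f\|_{L_2(\eta)}\ :\ 0\le\eta\le\lambda,\ |\eta|\le\tau\right\}~.
\]
We omit $\lambda$ from all norms when it is a power of $P$. The quantity in \eqref{eq:intro} is
\[
\omega=\|h-m_h\|_{(\tau)}~.
\]
The tail norm increases with $\lambda$, and for every $L\ge0$,
\begin{equation}
\label{eq:split}
\|f\|_{(\tau),\lambda}\le\sqrt\tau L+\|f\one_{\{|f|>L\}}\|_{L_2(\lambda)}~.
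\end{equation}
In particular $\omega\to0$ as $\tau\to0$. When $\lambda$ is a probability measure, the choice $\eta=\tau\lambda$ and H\"older's inequality give
\begin{equation}
\label{eq:holder}
\sqrt\tau\,\|f\|_2\le\|f\|_{(\tau)}\le\tau^{1/2-1/p}\|f\|_p~,\qquad 2\le p\le\infty~.
\end{equation}
In this case conditional expectations do not increase the tail norm (apply Jensen's inequality and condition the density of $\eta$), and
\begin{equation}
\label{eq:trunc}
E=\big\{|f|>\|f\|_{(\tau)}/\sqrt\tau\big\}\quad\text{satisfies}\quad\lambda(E)\le\tau~,\quad\|f\one_E\|_2\le\|f\|_{(\tau)}~.
\end{equation}
Indeed, if $\lambda(E)>\tau$, then $\eta=\tau\one_E\lambda/\lambda(E)$ would contradict the definition.

Write $[m]=\{1,\ldots,m\}$. Let $\mu=(\mu_1,\ldots,\mu_m)$ be a tuple of measures on $\X$, each of mass at most one. For $J\subset[m]$ and $f:\X^m\to\R$, put $\mu_J=\prod_{j\in J}\mu_j$ and let
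\[
f^\mu_J(x_J)=\int f(x)\,d\mu_{[m]\setminus J}(x_{[m]\setminus J})
\]
be the function obtained by integrating out the variables outside $J$. Define
\[
U_\mu(f)=\int f\,d\mu_{[m]}~,\qquad
D_\mu(f)=\sqrt\tau\sum_{j=1}^m\|f^\mu_{\{j\}}\|_{L_2(\mu_j)}~,\qquad
T_\mu(f)=\sum_{J\ne\emptyset}\tau^{|J|/2}\|f^\mu_J\|_{(\tau),\mu_J}~,
\]
and $R_\mu=D_\mu+T_\mu$. The functionals $D_\mu$, $T_\mu$ and $R_\mu$ are seminorms.

Fix disjoint blocks $B_1,\ldots,B_m\subset\{1,\ldots,n\}$ of size $\ell=\lfloor n/m\rfloor$, with union $B$. Call $S\subset B$ \emph{balanced} if $|S\cap B_j|\ge\ell/4$ for every $j$. For a balanced set $S$, let $\mu^S_j$ be the empirical measure of $(X_i)_{i\in S\cap B_j}$, and set
\[
U_S=U_{\mu^S}(h)~,\qquad R_S=R_{\mu^S}(h-U_S)~.
\]
Thus $U_S$ is the decoupled $U$-statistic of the subsample. We call $R_S$ its \emph{score}. The part of the score coming from $D$ is of the order of $\sqrt t$ times a jackknife standard error. The part coming from $T$ bounds the effect of deleting about $t$ observations. For unbalanced sets, put $U_S=0$ and $R_S=\infty$.

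Let $\mathcal S$ consist of the $\lceil e^{-21t}2^{|B|}\rceil$ subsets of $B$ with the lowest scores, ties being broken in a fixed order. The estimator is
\begin{equation}
\label{eq:def}
\widehat U_t(h)=\mathrm{Med}\{U_S\ :\ S\in\mathcal S\}~.
\end{equation}
We use \eqref{eq:def} when $\tau\le c_m$, where $c_m>0$ is a constant, depending only on $m$, that is fixed in the proof. When $c_m<\tau\le1/(64m)$ only an error of order $\sigma$ is required, and we let $\widehat U_t(h)$ be the median of the values of $h$ on $64t$ disjoint $m$-tuples of observations. In both cases the estimator uses only $t$ and the values of $h$ on the sample.

\subsection{Degenerate kernels with finite variance}
\label{sec:variance}

Our main result is the following. Here and below, $C_m$ denotes a constant that depends only on $m$.

\begin{theorem}
\label{thm:main}
Let $h:\X^m\to\R$ be a symmetric kernel with variance $\sigma^2<\infty$ that is $P$-degenerate of order $q-1$. Let $1\le t\le n/(64m)$. Then, with probability at least $1-e^{-t}$,
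\begin{equation}
\label{eq:main}
|\widehat U_t(h)-m_h|\le C_m\left(\sigma\frac{\sqrt t}{n^{q/2}}+\|h-m_h\|_{(t/n)}\left(\frac tn\right)^{q/2}\right)~.
\end{equation}
On the same event, \eqref{eq:main} remains true if up to $t$ of the observations are replaced by arbitrary points of $\X$ before the estimator is computed.
\end{theorem}

The improvement does not depend on exact degeneracy. To state this, recall the Hoeffding projections
\[
\pi_kh(x_1,\ldots,x_k)=(\delta_{x_1}-P)\times\cdots\times(\delta_{x_k}-P)\times P^{m-k}h~,\qquad 1\le k\le m~.
\]
They are \emph{canonical}, that is, they have mean zero in each variable, and they give the orthogonal decomposition $h-m_h=\sum_{\emptyset\ne I\subset[m]}\pi_{|I|}h(x_I)$. Put $\sigma_k=\|\pi_kh\|_2$, $\omega_k=\|\pi_kh\|_{(\tau)}$ and
\[
\rho_q=\sigma_q\frac{\sqrt t}{n^{q/2}}+\omega_q\tau^{q/2}+\sum_{k\in[m]\setminus\{q\}}\sigma_k\tau^{k/2}~.
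\]

\begin{theorem}
\label{thm:general}
Let $h:\X^m\to\R$ be any symmetric kernel with finite variance and let $1\le t\le n/(64m)$. With probability at least $1-e^{-t}$,
\[
|\widehat U_t(h)-m_h|\le C_m\min_{1\le q\le m}\rho_q~,
\]
and on this event the bound holds after any replacement of at most $t$ observations.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Degeneracy means that $\sigma_k=0$ for $k<q$. Since $\pi_qh$ is a signed sum of $2^q$ conditional expectations of $h-m_h$, we have $\omega_q\le2^q\omega$. Also $\sigma_k\le\sigma$ for all $k$. For $k>q$, \eqref{eq:holder} gives $\sigma_k\tau^{k/2}\le\sigma\sqrt\tau\,\tau^{q/2}\le\omega\tau^{q/2}$. Now apply Theorem \ref{thm:general}.
\end{proof}

For kernels of two variables, Theorem \ref{thm:general} makes both Hoeffding components sub-Gaussian at once, with no degeneracy assumption.

\begin{cor}
\label{cor:two}
Let $m=2$, $\sigma<\infty$ and $t\le n/128$. With probability at least $1-e^{-t}$,
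\[
|\widehat U_t(h)-m_h|\le C\left(\sigma_1\sqrt{\frac tn}+\sigma_2\frac{\sqrt t}n+\omega_2\frac tn\right)~,
\]
where $C$ is an absolute constant. The sum of the first two terms is of the order of $\sqrt{t\,\mathrm{Var}(U_n(h))}$.
\end{cor}

The corresponding median-of-means bound is $\sigma_1\sqrt{t/n}+\sigma_2t/n$ \citep{LaClBe19}.

The rest of this section proves Theorem \ref{thm:general}. We show that the error of a given subsample is bounded by its score, up to the target accuracy, outside an event of very small probability. We then show that enough subsamples have a low score. The first lemma is deterministic. For two tuples of measures, write $\nu\le_a\mu$ if $\nu_j\le\mu_j$ and $|\mu_j-\nu_j|\le a\tau$ for all $j$.

\begin{lemma}
\label{lem:delete}
Let $\mu$ be finitely supported, $a\ge1$ and $\nu\le_a\mu$. There is a constant $C$, depending only on $m$ and $a$, such that for every $f$,
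\[
|U_\nu(f)-U_\mu(f)|+|D_\nu(f)-D_\mu(f)|+T_\nu(f)\le C\,T_\mu(f)~.
\]
\end{lemma}

\begin{proof}
Let $\eta_j=\mu_j-\nu_j$. Expanding the product of the $\nu_j$ gives, for every $J\subset[m]$,
\[
f^\nu_J-f^\mu_J=\sum_{\emptyset\ne L\subset[m]\setminus J}(-1)^{|L|}\int f^\mu_{J\cup L}\,d\eta_L~.
\]
For $L\ne\emptyset$, the measure $a^{-1}\mu_J\times\eta_L$ is dominated by $\mu_{J\cup L}$ and has mass at most $\tau$. By the Cauchy--Schwarz inequality,
\[
\left\|\int f^\mu_{J\cup L}\,d\eta_L\right\|_{L_2(\mu_J)}
\le(a\tau)^{|L|/2}\|f^\mu_{J\cup L}\|_{L_2(\mu_J\times\eta_L)}
\le\sqrt a\,(a\tau)^{|L|/2}\|f^\mu_{J\cup L}\|_{(\tau),\mu_{J\cup L}}~.
\]
Therefore $\tau^{|J|/2}\|f^\nu_J-f^\mu_J\|_{L_2(\mu_J)}\le CT_\mu(f)$. The case $J=\emptyset$ is the claim for $U$. The claims for $T$ and $D$ follow from
\begin{align*}
\|f^\nu_J\|_{(\tau),\nu_J}&\le\|f^\nu_J-f^\mu_J\|_{L_2(\mu_J)}+\|f^\mu_J\|_{(\tau),\mu_J}~,\\
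\Big|\|f^\nu_{\{j\}}\|_{L_2(\nu_j)}-\|f^\mu_{\{j\}}\|_{L_2(\mu_j)}\Big|&\le\|f^\nu_{\{j\}}-f^\mu_{\{j\}}\|_{L_2(\mu_j)}+\|f^\mu_{\{j\}}\|_{L_2(\eta_j)}~,
\end{align*}
since the last term is at most $\sqrt a\,\|f^\mu_{\{j\}}\|_{(\tau),\mu_j}$.
\end{proof}

Fix a value of $q$ that minimizes $\rho_q$, and write $\rho=\rho_q$ and $f=h-m_h$. We split $f$ into a bounded part of pure order $q$ and a remainder. Let $M=\omega_q/\sqrt\tau$, and let $b$ be the kernel obtained by centering $\pi_qh\,\one_{\{|\pi_qh|\le M\}}$ in each of its $q$ variables. This centering is an orthogonal projection that fixes $\pi_qh$. So $b$ is canonical and, by \eqref{eq:trunc},
\[
|b|\le2^qM~,\qquad\|b\|_2\le\sigma_q~,\qquad\|\pi_qh-b\|_2\le\omega_q~.
\]
For $|I|=q$ write $b^I(x)=b(x_I)$, and set
\[
g=\sum_{|I|=q}b^I~,\qquad r=f-g~.
\]
The Hoeffding decomposition $r=\sum_{I\ne\emptyset}r^I$, in which $r^I$ is a canonical function of $x_I$, then satisfies
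\begin{equation}
\label{eq:rsmall}
\sum_I\tau^{|I|/2}\|r^I\|_2\le2^m\rho~.
\end{equation}

In the next three statements, $\mu_1,\ldots,\mu_m$ are the empirical measures of $m$ independent samples from $P$, of fixed sizes $n_j\ge n/(8m)$. We let $A\ge1$ be arbitrary. The letter $C$ denotes constants that depend only on $m$ and $A$, and \emph{with high probability} means with probability at least $1-e^{-At}$. Since $A$ is arbitrary and $t\ge1$, we may intersect any number of such events that depends only on $m$, at the cost of larger constants. In this language, Bernstein's inequality (Section \ref{sec:tools}) says that if $\xi$ takes values in a Hilbert space and $\|\xi\|\le L$, then with high probability
\begin{equation}
\label{eq:bern}
\|(\mu_j-P)\xi\|\le C\left(\sqrt{\tau P\|\xi\|^2}+\tau L\right)~.
\end{equation}
In particular, if $P(E)\le\tau$, then $\mu_j(E)\le C\tau$ with high probability.

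\begin{lemma}
\label{lem:bounded}
With high probability, $T_\mu(g)\le C\rho$ and $|U_\mu(g)|\le C(D_\mu(g)+\rho)$.
\end{lemma}

\begin{proof}
We may assume $M>0$, since otherwise $g=0$. We first show that, for $J\ne\emptyset$ and for both $\lambda=\mu_J$ and $\lambda=P^J$, with high probability
\begin{equation}
\label{eq:gtail}
\tau^{|J|/2}\|g^\mu_J\|_{(\tau),\lambda}\le C\rho~.
\end{equation}
Fix $I$ with $|I|=q$, and let $W=(b^I)^\mu_J$ and $k=|I\setminus J|$. The random function $W$ is independent of $\mu_J$. Put $p=(A+4)t$ and $\kappa=(32mp/n)^{k/2}$. Since $b$ is canonical, we may apply the moment inequality \eqref{eq:MZ} conditionally to each of the $k$ samples indexed by $I\setminus J$ in turn. For either choice of $\lambda$, this gives
\[
\E\int|W|^p\,d\lambda\le\kappa^p\|b\|_p^p\le\kappa^p(2^qM)^{p-2}\sigma_q^2~.
\]
With $L=e\kappa2^qM$, it follows that
\[
\E\int W^2\one_{\{|W|>L\}}\,d\lambda\le e^{2-p}\kappa^2\sigma_q^2\le e^{-At}e^{-2t}\kappa^2\sigma_q^2~.
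\]
By Markov's inequality and \eqref{eq:split}, with high probability
\[
\|W\|_{(\tau),\lambda}\le\sqrt\tau L+e^{-t}\kappa\sigma_q\le C\tau^{k/2}(\omega_q+e^{-t}\sigma_q)~.
\]
Now $k+|J|\ge q$ and $e^{-t}\tau^{q/2}\le Cn^{-q/2}$. Summing over $I$ proves \eqref{eq:gtail}, and with it the bound on $T_\mu(g)$.

Next we prove an empirical Bernstein inequality: for a fixed $\phi\in L_2(P)$, with high probability
\begin{equation}
\label{eq:selfnorm}
|(\mu_j-P)\phi|\le C\sqrt\tau\left(\|\phi\|_{L_2(\mu_j)}+\|\phi\|_{(\tau),P}\right)~.
\end{equation}
Let $w=\|\phi\|_{(\tau),P}$ and $E=\{|\phi|>w/\sqrt\tau\}$. By \eqref{eq:trunc}, \eqref{eq:bern} and the Cauchy--Schwarz inequality,
\[
|P(\phi\one_E)|\le\sqrt\tau\,w~,\qquad|\mu_j(\phi\one_E)|\le C\sqrt\tau\,\|\phi\|_{L_2(\mu_j)}~.
\]
Let $\psi=\phi\one_{E^c}$ and $v^2=P\psi^2$. Applying \eqref{eq:bern} to $\psi$ and to $\psi^2$ gives
\[
|(\mu_j-P)\psi|\le C\sqrt\tau\,(v+w)~,\qquad v^2\le\mu_j\psi^2+C(vw+w^2)~.
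\]
The second inequality implies $v\le C(\|\phi\|_{L_2(\mu_j)}+w)$, and \eqref{eq:selfnorm} follows.

Finally, $(\mu_j-P)(b^I)^\mu_{\{j\}}$ equals $U_\mu(b^I)$ if $j\in I$, because $b$ is canonical, and equals zero if $j\notin I$. Summing over $I$ and $j$ gives a form of Euler's identity for homogeneous functions:
\[
q\,U_\mu(g)=\sum_{j=1}^m(\mu_j-P)g^\mu_{\{j\}}~.
\]
The function $g^\mu_{\{j\}}$ is independent of $\mu_j$. Apply \eqref{eq:selfnorm} to it conditionally on the other samples, and then use \eqref{eq:gtail} with $J=\{j\}$ and $\lambda=P$.
\end{proof}

The remainder $r$ may be heavy-tailed, but it becomes harmless once $O(t)$ observations are deleted. The deletion occurs only in the analysis.

\begin{lemma}
\label{lem:trim}
With high probability there is $\nu\le_C\mu$ such that $|U_\nu(r)|+R_\nu(r)\le C\rho$.
\end{lemma}

\begin{proof}
For a tuple $\lambda$ of measures, let
\[
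N(\lambda)=\sum_{J\subset[m]}\tau^{|J|}\|r^\lambda_J\|^2_{L_2(\lambda_J)}~,
\]
where the term $J=\emptyset$ is $U_\lambda(r)^2$. Clearly $|U_\lambda(r)|+R_\lambda(r)\le C\sqrt{N(\lambda)}$. By orthogonality and \eqref{eq:rsmall},
\[
N(P,\ldots,P)=\sum_J\tau^{|J|}\sum_{I\subset J}\|r^I\|_2^2\le C\rho^2~.
\]
We replace $P$ by a trimmed empirical measure in one coordinate at a time, and show that each step multiplies $N$ by at most a constant.

Suppose that $\nu_1,\ldots,\nu_{j-1}$ have been constructed from the first $j-1$ samples, and condition on these samples. Let $\lambda=(\nu_1,\ldots,\nu_{j-1},P,\ldots,P)$. Define
\[
Z(x_j)=\left(\tau^{|J|/2}\,r^\lambda_{J\cup\{j\}}(\,\cdot\,,x_j)\right)_{J\not\ni j}\ \in\ \bigoplus_{J\not\ni j}L_2(\lambda_J)~.
\]
This function does not involve $\lambda_j$. So for any tuple $\lambda'$ that agrees with $\lambda$ outside coordinate $j$,
\[
N(\lambda')=\|\lambda'_jZ\|^2+\tau\,\lambda'_j\|Z\|^2~.
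\]
Let $v^2=P\|Z\|^2$, $G=\{\|Z\|\le v/\sqrt\tau\}$ and $\nu_j=\one_G\,\mu_j$. Then $P(G^c)\le\tau$ and $\|P(Z\one_{G^c})\|\le v\sqrt\tau$. Apply \eqref{eq:bern} to $\one_{G^c}$, $Z\one_G$ and $\|Z\|^2\one_G$. With high probability,
\[
|\mu_j-\nu_j|\le C\tau~,\qquad\|\nu_jZ\|\le\|PZ\|+Cv\sqrt\tau~,\qquad\nu_j\|Z\|^2\le Cv^2~.
\]
Since $N(\lambda)=\|PZ\|^2+\tau v^2$, we obtain $N(\nu_1,\ldots,\nu_j,P,\ldots,P)\le CN(\lambda)$. The lemma follows after $m$ steps.
\end{proof}

We now combine the two parts. Finitely supported measures are identified with their weight functions, and $\wedge$ denotes the pointwise minimum.

\begin{prop}
\label{prop:score}
\begin{itemize}
\item[(i)] With high probability, every tuple $\tilde\mu$ of finitely supported probability measures with $|\tilde\mu_j\wedge\mu_j|\ge1-8m\tau$ for all $j$ satisfies
\[
|U_{\tilde\mu}(f)|\le C\big(R_{\tilde\mu}(f)+\rho\big)~.
\]
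\item[(ii)] With probability at least $7/8$, $R_\mu(f)\le C_m\rho$.
\end{itemize}
\end{prop}

\begin{proof}
(i) We work on the events of Lemmas \ref{lem:bounded} and \ref{lem:trim}. Let $\lambda_j=\nu_j\wedge\tilde\mu_j$. This measure has mass at least $|\tilde\mu_j\wedge\mu_j|-|\mu_j-\nu_j|\ge1-C\tau$. Hence $\lambda\le_C\nu$, $\lambda\le_C\mu$ and $\lambda\le_C\tilde\mu$, and we apply Lemma \ref{lem:delete} to each of these three pairs. The first pair, with Lemma \ref{lem:trim}, gives
\[
|U_\lambda(r)|+D_\lambda(r)\le C\rho~.
\]
The second pair, with Lemma \ref{lem:bounded}, gives
\[
|U_\lambda(g)|\le C\big(D_\lambda(g)+\rho\big)\le C\big(D_\lambda(f)+D_\lambda(r)+\rho\big)~.
\]
Thus $|U_\lambda(f)|\le C(D_\lambda(f)+\rho)$. The third pair allows us to replace $\lambda$ by $\tilde\mu$ in this inequality, at the cost of a term $CT_{\tilde\mu}(f)$.

(ii) If $\phi$ is a canonical function of $x_I$, then by orthogonality
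\[
\E\|\phi^\mu_J\|^2_{L_2(\mu_J)}=\|\phi\|_2^2\prod_{j\in I\setminus J}n_j^{-1}\le(8m/n)^{|I\setminus J|}\|\phi\|_2^2~.
\]
Since $\tau^{|J|}n^{-|I\setminus J|}\le\tau^{|I|}$, taking $\phi=r^I$ and using \eqref{eq:rsmall} gives $\E R_\mu(r)\le C_m\rho$. Taking $\phi=b^I$ and $|J|=1$ gives
\[
\E D_\mu(g)\le C_m\sqrt\tau\,\sigma_qn^{-(q-1)/2}=C_m\sigma_q\sqrt t\,n^{-q/2}\le C_m\rho~.
\]
Now $R_\mu(f)\le R_\mu(r)+D_\mu(g)+T_\mu(g)$. Bound the sum of the first two terms by Markov's inequality at level $1/16$, and the third by Lemma \ref{lem:bounded} with $A=3$.
\end{proof}

Part (ii) holds only with constant probability. The last ingredient shows that even an atypical sample contains many subsamples that are almost typical. By a \emph{subsample} we mean a pair $(S,x_S)$ with $S\subset B$ and $x_S\in\X^S$.

\begin{lemma}
\label{lem:sub}
Let $u\ge1$. Let $\G$ and $\G'$ be measurable families of subsamples such that deleting at most $4u$ points from a member of $\G$ always gives a member of $\G'$. Suppose that $\prob{(S,X_S)\in\G}\ge3/4$ when $S$ is a uniformly random subset of $B$, independent of the sample. Then, with probability at least $1-e^{-u}$,
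\[
\big|\{S\subset B\ :\ (S,X_S)\in\G'\}\big|\ge e^{-10u}\,2^{|B|}~.
\]
\end{lemma}

The proof is given in Section \ref{sec:sub}.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $A=27$, so that all constants depend only on $m$. Let $O$, with $|O|\le t$, be the set of replaced indices. We write $\mu^S$ for the empirical measures of the original observations and $\tilde\mu^S$ for those of the modified ones, from which $U_S$ and $R_S$ are computed. A balanced set has at least $n/(8m)$ elements in each block, so $|\tilde\mu^S_j\wedge\mu^S_j|\ge1-8m\tau$. Assume first that $\tau\le c_m$.

\emph{The score controls the error.} For a constant function $c$ we have $R_{\tilde\mu^S}(c)\le(m+2^m)\sqrt\tau\,|c|$. Also $\sqrt\tau\,|U_S-m_h|\le D_{\tilde\mu^S}(f)$. Hence, for balanced $S$,
\begin{equation}
\label{eq:center}
R_{\tilde\mu^S}(f)\le R_S+(m+2^m)\sqrt\tau\,|U_S-m_h|~,\qquad R_S\le CR_{\tilde\mu^S}(f)~.
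\end{equation}
Call a balanced set $S$ \emph{bad} if the event in Proposition \ref{prop:score}(i) fails for $\mu^S$. This depends only on the original observations. If $S$ is balanced and not bad, we insert the first inequality of \eqref{eq:center} into that proposition. For $c_m$ small enough, the term containing $|U_S-m_h|$ can be absorbed in the left-hand side, and
\begin{equation}
\label{eq:cert}
|U_S-m_h|\le C(R_S+\rho)~.
\end{equation}
Each set is bad with probability at most $e^{-27t}$. By Markov's inequality, with probability at least $1-e^{-2t}$ there are at most $e^{-25t}2^{|B|}$ bad sets, which is less than $|\mathcal S|/2$.

\emph{Many sets have a low score.} Since $n\ge t/c_m$, we may choose $c_m$ so small that $9t\le\ell/12$ and $me^{-\ell/18}\le1/8$. Let $\G$ be the family of subsamples with $|S\cap B_j|\ge\ell/3$ for all $j$ and $R_{\mu^S}(f)\le C'\rho$, where $C'$ is the constant of Proposition \ref{prop:score}(ii). By Hoeffding's inequality, a uniformly random $S$ violates the size condition with probability at most $me^{-\ell/18}$. Hence $\G$ has probability at least $3/4$.

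Suppose that at most $8t$ points are deleted from a subsample, and that at least half of its points remain in each block. Then $R_{\mu^S}(f)$ is multiplied by at most a constant. This follows from Lemma \ref{lem:delete} with $a=64m$, because renormalizing the measures costs a factor of at most $2^m$. So we may apply Lemma \ref{lem:sub} with $u=2t$, taking for $\G'$ the subsamples with $|S\cap B_j|\ge\ell/3-8t$ for all $j$ and $R_{\mu^S}(f)\le C''\rho$, for a suitable constant $C''$. With probability at least $1-e^{-2t}$, at least $e^{-20t}2^{|B|}$ sets $S$ satisfy $(S,X_S)\in\G'$.

For each such $S$, the set $S\setminus O$ is balanced and contains only original observations. By a second deletion and \eqref{eq:center}, its score is at most $C\rho$. The map $S\mapsto S\setminus O$ is at most $2^t$-to-one. Therefore at least $e^{-21t}2^{|B|}$ sets have score at most $C\rho$.

\emph{Conclusion.} With probability at least $1-2e^{-2t}\ge1-e^{-t}$, every member of $\mathcal S$ has score at most $C\rho$, and fewer than half of them are bad. By \eqref{eq:cert}, more than half of the values in \eqref{eq:def} are within $C\rho$ of $m_h$, and so is their median.

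It remains to treat $\tau>c_m$. By Chebyshev's inequality, each of the $64t$ kernel values differs from $m_h$ by more than $2\sigma$ with probability at most $1/4$. By Hoeffding's inequality, with probability at least $1-e^{-7t}$ fewer than $31t$ of them do so, and hence fewer than $32t$ after the replacement. The median is then within $2\sigma$ of $m_h$. This suffices, because $\sigma^2=\sum_k\binom mk\sigma_k^2$, while $\rho\ge c_m^{(m+1)/2}\sum_k\sigma_k$ by \eqref{eq:holder}.
\end{proof}

\remark
It is not necessary to examine all subsets. For $\tau\le c_m$, draw $\lceil e^{23t}\rceil$ uniformly random subsets of $B$, independently of each other and of the (modified) data, and return $U_S$ for the one with the lowest score. The probability that some drawn set is bad is at most $2e^{-4t}$. The probability that none has score at most $C\rho$ is at most $e^{-2t}+\exp(-e^{2t})$. These add up to less than $e^{-t}$, so by \eqref{eq:cert} this randomized estimator obeys the same bounds. For fixed $m$, its cost is polynomial in $n$ and $e^t$. This is much more than the cost of the median of means, and we have not tried to optimize any constant. Like the estimator in \eqref{eq:JL}, ours depends on the confidence level.

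\subsection{Bounded moment of order $p$ with $2\le p\le\infty$}
\label{sec:momentp}

Higher moments do not improve the order of the deviations of $U_n(h)$ beyond $\tau^{q/2}$. They do improve the second term of \eqref{eq:main}. The next statement follows from Theorem \ref{thm:main} and \eqref{eq:holder}. The estimator is unchanged and does not use $p$.

\begin{cor}
\label{cor:p}
In the setting of Theorem \ref{thm:main}, suppose that $M_p=\|h-m_h\|_p<\infty$ for some $2\le p\le\infty$. Then, with probability at least $1-e^{-t}$,
\begin{equation}
\label{eq:p}
|\widehat U_t(h)-m_h|\le C_m\left(\sigma\frac{\sqrt t}{n^{q/2}}+M_p\left(\frac tn\right)^{\frac{q+1}2-\frac1p}\right)~.
\end{equation}
In particular, if $q\ge2$ and $t\le n^{(1-2/p)/(q-2/p)}$, the error is at most $2C_mM_p\sqrt t\,n^{-q/2}$.
\end{cor}

For $q=2$, the sub-Gaussian range is $t\le n^{1/3}$ under a fourth moment and $t\le n^{1/2}$ for bounded kernels.

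\subsection{Lower bounds}
\label{sec:lower}

Fix $m,q,n,t$ and a condition on the pair $(h,P)$. We say that an error $\Delta$ is \emph{unavoidable} under this condition if there is a symmetric kernel $h$ of $m$ variables on a finite set with the following property. For every estimator $\widehat m$ there is a law $P$ such that the condition holds, $h$ is $P$-degenerate of order $q-1$, and
\[
\prob{|\widehat m-m_h|\ge\Delta}>e^{-t}~.
\]
The estimator may depend on $h$, $q$, $t$ and the parameters of the condition, and there are no outliers. Degeneracy is understood in the almost sure sense of Section \ref{sec:intro}.

\begin{theorem}
\label{thm:lower}
Let $2\le q\le m$ and $2\le t\le n$. There is $c>0$, depending only on $m$, for which the following hold.
\begin{itemize}
\item[(i)] Let $0<\bar\sigma\sqrt\tau\le\bar\omega\le\bar\sigma$. Under the condition $\sigma\le\bar\sigma$, $\omega\le\bar\omega$, the error
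\[
c\left(\bar\sigma\sqrt t\,n^{-q/2}+\bar\omega\,\tau^{q/2}\right)
\]
is unavoidable.
\item[(ii)] Let $2\le p\le\infty$. Under the condition $M_p\le1$, the error $c\sqrt t\,n^{-q/2}$ is unavoidable. If $q\in\{2,3\}$, then so is
\[
c\left(\sqrt t\,n^{-q/2}+\tau^{(q+1)/2-1/p}\right)~.
\]
\end{itemize}
\end{theorem}

By \eqref{eq:holder}, the range of $\bar\omega$ in (i) covers all possible values of the ratio $\omega/\sigma$. So Theorem \ref{thm:main} is minimax optimal, up to the constant, at every value of this ratio. The bound \eqref{eq:JL} corresponds to the endpoint $\bar\omega=\bar\sigma$, where an event of probability $t/n$ may carry all the variance. By (ii), Corollary \ref{cor:p} gives the minimax rate for $q=2,3$ at all confidence levels considered, and for every $q$ in the sub-Gaussian range. We do not know whether the exponent in the second term of \eqref{eq:p} is optimal when $q\ge4$ and $p>2$. The proof of Theorem \ref{thm:lower} is in Section \ref{sec:lowerproof}.

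\section{An application to clustering}
\label{sec:clust}

When $N$ means are estimated simultaneously, $t$ is of order $\log N$, and the power of $t$ becomes the price of the size of the class. Consider the clustering problem of \cite{Cle14}, which was also treated by \cite{JoLu16}. Let $d$ be a symmetric dissimilarity on $\X$. For a partition $\Pa$ of $\X$, let $h_\Pa(x,x')$ equal $d(x,x')$ if $x$ and $x'$ lie in the same cell, and zero otherwise. The risk of $\Pa$ is $W(\Pa)=\E h_\Pa(X_1,X_2)$. Given a class $\Pi$ of $N$ partitions, let $\widehat\Pa$ minimize $\widehat U_t(h_\Pa)$ over $\Pi$, and put $s=\max_{\Pa\in\Pi}\|\pi_1h_\Pa\|_2$.

\begin{cor}
Let $2\le p\le\infty$, $\|d\|_p<\infty$, $\delta\in(0,1)$ and $t=\lceil\log(N/\delta)\rceil\le n/128$. With probability at least $1-\delta$,
\[
W(\widehat\Pa)-\min_{\Pa\in\Pi}W(\Pa)\le C\left(s\sqrt{\frac tn}+\|d\|_2\frac{\sqrt t}n+\|d\|_p\left(\frac tn\right)^{\frac32-\frac1p}\right)~,
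\]
where $C$ is an absolute constant.
\end{cor}

\begin{proof}
The left-hand side is at most $2\max_\Pa|\widehat U_t(h_\Pa)-W(\Pa)|$. Each $h_\Pa$ has $\sigma_2\le\|d\|_2$ and, by \eqref{eq:holder}, $\omega_2\le4\tau^{1/2-1/p}\|d\|_p$. Apply Corollary \ref{cor:two} to each of the $N$ kernels and add the failure probabilities.
\end{proof}

The median-of-means bound has $\|d\|_2\,t/n$ in place of the last two terms. The difference matters when $s$ is small, that is, when the expected within-cell dissimilarity $\E h_\Pa(x,X_1)$ varies little with $x$.

\section{Appendix}

\subsection{Sums of independent variables}
\label{sec:tools}

We use Bernstein's inequality in the following form, which is a consequence of Theorem 3.4 of \cite{Pi94}. Let $\xi_1,\ldots,\xi_k$ be independent centered random vectors in a separable Hilbert space, with $\|\xi_i\|\le L$ and $\sum_i\E\|\xi_i\|^2\le s^2$. Then for all $y>0$,
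\[
\prob{\Big\|\sum_{i=1}^k\xi_i\Big\|\ge y}\le2\exp\left(-\frac{y^2}{2s^2+2Ly/3}\right)~.
\]
Since $t/n_j\le8m\tau$, this gives \eqref{eq:bern}. Separability is no restriction in Lemma \ref{lem:trim}, because $h$ is measurable with respect to the product of a countably generated $\sigma$-field on $\X$.

If $\xi_1,\ldots,\xi_k$ are i.i.d.\ centered real random variables and $p\ge2$, then symmetrization, Khinchine's inequality (with constant $\sqrt p$) and Minkowski's inequality give the Marcinkiewicz--Zygmund bound
\begin{equation}
\label{eq:MZ}
\Big\|\frac1k\sum_{i=1}^k\xi_i\Big\|_p\le\frac{2\sqrt p}k\Big\|\sum_{i=1}^k\xi_i^2\Big\|_{p/2}^{1/2}\le2\sqrt{\frac pk}\,\|\xi_1\|_p~.
\end{equation}

\subsection{Proof of Lemma \ref{lem:sub}}
\label{sec:sub}

Identify $B$ with $\{1,\ldots,K\}$. Let $E$ be the set of $x\in\X^K$ for which fewer than $e^{-10u}2^K$ sets $S$ satisfy $(S,x_S)\in\G'$. Suppose, for a contradiction, that $P^K(E)>e^{-u}$. Let $Y=(Y_1,\ldots,Y_K)$ have law $Q=P^K(\,\cdot\mid E)$, and let $p_i$ be the conditional density of $Y_i$ given $Y_1,\ldots,Y_{i-1}$, with respect to $P$. Put $\Phi(z)=z\log z-z+1$. By the chain rule for relative entropy,
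\begin{equation}
\label{eq:chain}
\sum_{i=1}^K\E\int\Phi(p_i)\,dP=\log\frac1{P^K(E)}\le u~.
\end{equation}
Let $\alpha(z)=\min\{1,1/(2z)\}$. Taylor's formula gives $\Phi(z)\ge(z-1)^2/(2\max\{1,z\})$. Checking the ranges $z\le1/2$, $1/2\le z\le1$ and $z\ge1$ separately, we obtain
\begin{equation}
\label{eq:phi}
(1/2-z)_+\le\Phi(z)~,\qquad z\,(2\alpha(z)-1)^2\le4\Phi(z)~.
\end{equation}

We build a random subsample by visiting the positions $i=1,\ldots,K$ in order, using fresh randomness at each step. Let $d_i=\int(1/2-p_i)_+\,dP$. We \emph{keep} $Y_i$ with probability $\alpha(p_i(Y_i))$. If it is not kept, then with probability $d_i/(1/2+d_i)$ we \emph{insert} at position $i$ a new point with density $(1/2-p_i)_+/d_i$. Otherwise the position is left empty.

Given all earlier steps, a point is kept and falls in $dx$ with probability $\min\{p_i(x),1/2\}P(dx)$, which has total mass $1/2-d_i$. A point is therefore inserted and falls in $dx$ with probability $(1/2-p_i(x))_+P(dx)$. These two measures add up to $P/2$. So the subsample of kept and inserted points has exactly the law of $(S,X_S)$ with $S$ uniform, and it belongs to $\G$ with probability at least $3/4$. By \eqref{eq:chain} and \eqref{eq:phi}, the expected number of inserted points is $\sum_i\E d_i\le u$. With probability at least $3/4$ there are thus at most $4u$ of them. If $S'$ denotes the set of kept positions, it follows that
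\[
\prob{(S',Y_{S'})\in\G'}\ge1/2~.
\]

Let $H$ be the relative entropy of the law of $(Y,S')$ with respect to the product of $Q$ and the uniform law on subsets of $B$. Given $Y$, the positions are kept independently. The relative entropy of a Bernoulli$(\alpha)$ law with respect to Bernoulli$(1/2)$ is at most $(2\alpha-1)^2$. Hence, by \eqref{eq:chain} and \eqref{eq:phi},
\[
H\le\sum_{i=1}^K\E\int p_i\,(2\alpha(p_i)-1)^2\,dP\le4u~.
\]
On the other hand, the event $\{(x,S):(S,x_S)\in\G'\}$ has probability at least $1/2$ under the first law. By the definition of $E$, it has probability less than $e^{-10u}$ under the second. The data processing inequality gives $H\ge5u-\log2>4u$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\label{sec:lowerproof}

It is enough to treat $m=q$. Indeed, a kernel $h$ of $q$ variables may be replaced by $\binom mq^{-1}\sum_{|I|=q}h(x_I)$. This preserves the mean and the degeneracy and does not increase $\sigma$, $\omega$ or $M_p$. It is also enough to prove each term of the lower bounds separately, since we may use the kernel that gives the larger one. Put $a=\tau/16$.

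\medskip\noindent
\emph{Making a kernel degenerate.} Let $h$ be a symmetric kernel of $q$ variables on a finite set $\Y$, let $Q$ be a law on $\Y$, and let $\theta\in\R$. Write $Q^k(h-\theta)$ for the integral of $h-\theta$ over $k$ of its variables. Add a new point $*$, let $P=(1-a)Q+a\delta_*$, and extend $h$ symmetrically by
\[
h(\underbrace{*,\ldots,*}_{k},y_{k+1},\ldots,y_q)=\theta+\left(-\frac{1-a}a\right)^kQ^k(h-\theta)(y_{k+1},\ldots,y_q)~.
\]
When one variable of $h-\theta$ is integrated against $P$, the contributions of $(1-a)Q$ and $a\delta_*$ cancel. So $m_h=\theta$ under $P$, and $h$ is $P$-degenerate of order $q-1$. Splitting according to the positions of $*$ gives
\begin{equation}
\label{eq:complete}
\|h-\theta\|_{L_p(P^q)}\le\sum_{k=0}^q\binom qka^{-k(1-1/p)}\|Q^k(h-\theta)\|_{L_p(Q^{q-k})}~.
\end{equation}
Given finitely many pairs $(Q,\theta)$, we add a separate point for each pair, and set $h=0$ on tuples that contain two different new points. A single kernel then serves for all pairs.

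\medskip\noindent
\emph{Reduction to testing.} For $s\in\{-1,1\}$, suppose we are given a prior on finitely many laws $Q$ and a number $\theta_s$, with $|\theta_1-\theta_{-1}|=2\Delta$. Let $\overline Q_s$ be the mixture of the laws $Q^n$ under prior $s$, and assume that the relative entropy satisfies
\begin{equation}
\label{eq:KL}
\mathrm{KL}(\overline Q_1,\overline Q_{-1})\le t/8~.
\end{equation}
For any estimator, the two events $\{|\widehat m-\theta_s|\ge\Delta\}$ cover the sample space. The Bretagnolle--Huber inequality \citep[Lemma 2.6]{Ts09} states that $|\overline Q_1\wedge\overline Q_{-1}|\ge\frac12\exp(-\mathrm{KL}(\overline Q_1,\overline Q_{-1}))$. So for some $s$ the corresponding event has $\overline Q_s$-probability at least $e^{-t/8}/4$. The law $P$ built from $(Q,\theta_s)$ satisfies $P^n\ge(1-a)^nQ^n\ge e^{-t/8}Q^n$. The prior average of $P^n\{|\widehat m-m_h|\ge\Delta\}$ is therefore at least $e^{-t/4}/4$, which exceeds $1.1\,e^{-t}$ for $t\ge2$. It follows that $\Delta$ is unavoidable under any condition that holds with probability at least $1-e^{-t}/10$ under each prior.

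Below we use the fact that the relative entropy between random signs with means $\varepsilon$ and $-\varepsilon$ is $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2$ for $0\le\varepsilon\le1/2$.

\medskip\noindent
\emph{The term $\bar\omega\tau^{q/2}$.} Let $\Y$ be a single point, $h=0$ on $\Y^q$, and $\theta_s=s\Delta$. Then \eqref{eq:KL} is trivial, and \eqref{eq:complete} gives $\omega\le\sigma\le2^qa^{-q/2}\Delta$. Take $\Delta=2^{-q}a^{q/2}\bar\omega$.

\medskip\noindent
\emph{The term $\sqrt t\,n^{-q/2}$.} We construct a kernel whose values on the sample are independent, slightly biased signs, while the sample reveals nothing else about the bias. Let $\varepsilon=\sqrt t\,n^{-q/2}/6$ and $\theta_s=s\varepsilon$. Let $N$ be a large integer, let $\mathcal I$ be the family of multisets of $q$ elements of $[N]$, and let $\Y=[N]\times\{-1,1\}^{\mathcal I}$. Given $y_1,\ldots,y_q\in\Y$, let $I$ be the multiset of their first coordinates. Define $h(y_1,\ldots,y_q)$ as the product of the signs $z_I$ over the distinct points $(i,z)$ among $y_1,\ldots,y_q$.

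Under prior $s$, draw the vectors $(Z^i_I)_{i\in[N]}$, $I\in\mathcal I$, independently, with density $1+s\varepsilon\xi_I$ with respect to the uniform law. Here $\xi_I$ is the product of the $Z^i_I$ over the distinct elements $i$ of $I$. Let $Q$ be uniform on the $N$ points $(i,Z^i)$. On the support of $Q$, the values of $h$ are the $\xi_I$, which are independent signs with mean $\theta_s$.

The first coordinates of the $n$ observations have the same law under both priors. Given these coordinates, the observed signs are independent across different $I$. Those attached to $I$ are uniform under both priors, unless every element of $I$ has been observed. This happens for at most $n^q$ multisets, and each of them contributes at most $4\varepsilon^2$ to the relative entropy. Since $4\varepsilon^2n^q=t/9$, \eqref{eq:KL} holds.

Each value of $Q^1(h-\theta_s)$ on the support of $Q^{q-1}$ is an average of $N$ independent centered variables $\xi_I-\theta_s$. By Hoeffding's inequality, all these values are at most $a^q$ in absolute value, except with prior probability at most $2N^{q-1}\exp(-Na^{2q}/2)$. For large $N$ this is less than $e^{-t}/10$. Outside this exceptional event, $|Q^k(h-\theta_s)|\le a^q$ on the support for all $k\ge1$, so the extended kernel satisfies $|h-m_h|\le2$ almost surely. Dividing $h$ by $2$ proves the first claim of (ii). Multiplying $h$ by $\bar\sigma/2$ gives $\sigma\le\bar\sigma$ and $\omega\le\bar\sigma\sqrt\tau\le\bar\omega$, which completes the proof of (i).

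\medskip\noindent
\emph{The term $\tau^{(q+1)/2-1/p}$.} Let $\Y=\{-1,1\}$ and $\varepsilon=\sqrt\tau/6$. Under prior $s$, let $Q$ be the law with mean $s\varepsilon$. Then \eqref{eq:KL} holds, since $4n\varepsilon^2=t/9$. Take
\begin{align*}
h(x,y)&=\varepsilon(x+y)~,&\theta_s&=2s\varepsilon^2&&\text{if }q=2~,\\
h(x,y,z)&=xyz-\varepsilon^2(x+y+z)~,&\theta_s&=-2s\varepsilon^3&&\text{if }q=3~.
\end{align*}
The function $Q^1(h-\theta_s)$ equals $\varepsilon(y-s\varepsilon)$ in the first case and $s\varepsilon(y-s\varepsilon)(z-s\varepsilon)$ in the second. In both cases $|h-\theta_s|\le2$ and $|Q^1(h-\theta_s)|\le2\varepsilon$ on $\Y$, and $Q^k(h-\theta_s)=0$ for $k\ge2$. By \eqref{eq:complete}, the extended kernel has
\[
M_p\le2+6\varepsilon a^{-(1-1/p)}\le18\,\tau^{1/p-1/2}~,
\]
while $\Delta=2\varepsilon^q=2\cdot6^{-q}\tau^{q/2}$. Dividing $h$ by $18\,\tau^{1/p-1/2}$ completes the proof of (ii). \qed

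\end{document}
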